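\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\off}{\operatorname{off}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Nearly Balanced TCARDs: Sufficiency of the Cheng--Wu Conditions with an Application to Exactly Optimal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-level design with a treatment cardinality constraint (TCARD) has $n$ runs, each activating exactly $k$ of $p$ factors. Xie, Lekivetz and Deng gave necessary conditions, going back to Cheng and Wu, for a nearly balanced TCARD to exist. They proved existence for $k=2$ and $k=p-1$ and left the range between open. We prove that the conditions are sufficient in three regimes: for every $n$, when $p$ is large compared with $\min(k,p-k)$; for $n\ge p(\log p)^7$, when $p$ is large and $k/p$ is bounded away from $0$ and $1$; and for $n\ge16p^4$, whatever $k$ is. Hence each value of $k$, and each value of $p-k$, has only finitely many exceptions. The second threshold is best possible apart from the logarithmic factor. In the same regimes we determine the exact minimum of the Balanced Concurrence Deviation, including at run sizes with no nearly balanced design, and show that its minimizers do not depend on the weights.
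\end{abstract}

\noindent\textbf{Keywords:} Experimental Design; Treatment Cardinality Constraint; Nearly Balanced Incomplete Block Design; Clique Decomposition; Randomized Rounding.

\section{Introduction}

In many experiments a budget fixes how many factors can be switched on at once, as with compounds in a well or instructions in a prompt. Xie, Lekivetz and Deng (2026) call the resulting designs TCARDs. Formally, $\mathcal D(n,2^p,k)$ is the set of matrices $\mathbf X\in\{0,1\}^{n\times p}$ with all row sums equal to $k$. We identify a run with its set of active factors. The ideal TCARD is a balanced incomplete block design (BIBD), which divisibility permits only at special run sizes. At other run sizes the natural target is a nearly balanced design in the sense of Cheng and Wu (1981).

Theorem~1 of Xie et al.\ gives necessary conditions for near balance and proves existence for $k=2$ and $k=p-1$. The conditions say that a suitable table of pairwise concurrences can be written down. What is left open for $3\le k\le p-2$ is whether some such table comes from actual runs.

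The closest earlier results concern $k=3$. Bermond et al.\ (2016) studied designs with an arbitrary number of blocks in which the counts of each order differ by at most one, and Wei, Ge and Colbourn (2016) determined when such triple systems exist. Liu and Zhou (2021) found the best concurrence patterns for the remaining triple systems and realized them for most orders. For general $k$, the existence theorems that we know of concern special run sizes or very large ones. Wilson (1975) treats BIBDs and Caro and Yuster (1997) treat maximum packings, both for fixed $k$ and large $p$. Kuperberg, Lovett and Peled (2017) obtain BIBDs of any block size once $n$ exceeds an unspecified power of $p$. For fixed $p$ and $k$, the integral designs of Graver and Jurkat (1973) and Wilson (1973) settle the question for sufficiently large $n$, by adding copies of the design containing all $k$-sets.

This paper makes three contributions. (1) We show that the Cheng--Wu conditions characterize existence, with finitely many exceptions for each value of $\min(k,p-k)$. (2) When $k$ is proportional to $p$, we show that a nearly linear number of runs suffices. In that regime every integer table with bounded deviations from balance and the right row sums is realized. (3) We find the exact optimum of the criterion $\Phi_{\mathrm{BCD}}$ of Xie et al., whether or not near balance is attainable. The case of fixed $k$ rests on the decomposition theorem of Keevash (2014) and Glock et al.\ (2017). The other two constructions use no existence theorem for designs.

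Section~\ref{sec:structure} states the existence theorem and Section~\ref{sec:opt} the optimality theorem. Section~\ref{sec:con} derives both from three constructions, and Section~\ref{sec:disc} describes what remains open. The propositions are proved in the Appendix.

\section{Algebraic Structure of Nearly Balanced TCARDs}\label{sec:structure}

Throughout, $2\le k\le p-2$ and $V=\{1,\dots,p\}$. The replication $r_x$ is the number of runs containing $x$, and the concurrence $\lambda_{xy}$ is the number containing both $x$ and $y$. Their averages are
\[
\bar r=\frac{nk}{p},\qquad \bar\lambda=\frac{nk(k-1)}{p(p-1)}.
\]
Put
\[
f=\lfloor\bar r\rfloor,\quad h=nk-pf,\quad s=p-h,\quad
\kappa=\Big\lfloor\frac{(k-1)f}{p-1}\Big\rfloor,\quad
\omega=(\kappa+1)(p-1)-(k-1)f .
\]
A collection of integers is \emph{level} if any two of them differ by at most one.

\begin{definition}
A TCARD is \emph{nearly balanced} if (NB1) its replications are level, and (NB2) for each $x$ the concurrences $\lambda_{xy}$, $y\ne x$, are level.
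\end{definition}

Under NB1 the factors form a class $V_0$ of size $s$ with replication $f$ and a class $V_1$ of size $h$ with replication $f+1$.

\begin{definition}
The triple $(n,p,k)$ is \emph{admissible} if $h=0$ or one of the following holds.
\begin{itemize}
\item Type I: $\omega\ge k-1$ and $s(\omega-s+1)\le h(\omega-k+1)$.
\item Type II: $\omega<k-1$, $\ \omega+1\le s\le p-k+\omega$, and $\omega s$ is even.
\end{itemize}
\end{definition}

These are the conditions in Theorem~1 of Xie et al., whose second parity condition follows from the first. The case $h=0$ has to be listed separately. For instance, the runs $123,145,246,356$ are nearly balanced although $\omega=1$ and $s>p-k+\omega$.

\subsection{Concurrence Arrays}

A \emph{feasible array} for $(n,p,k)$ is a symmetric integer array $M=(M_{xy})_{x\ne y}$ whose row sums are $(k-1)r_x$, for some integers $r_x$ with sum $nk$. Negative entries are allowed. The concurrences of a TCARD form a feasible array, and we say that the TCARD \emph{realizes} it. Conditions NB1 and NB2 make sense for any feasible array. Write $\Sigma(M)=\sum_{x<y}M_{xy}^2$, and call $M$ \emph{optimal} if it minimizes $\Sigma$ among the feasible arrays satisfying NB1.

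Let $Q(N,T)$ be the sum of squares of $N$ level integers with sum $T$, where $Q(0,0)=0$ and $Q(0,T)=\infty$ for $T\ne0$. Define
\[
\Sigma^*=\min_z\Big\{Q\Big(\tbinom s2,\tfrac{(k-1)sf-z}{2}\Big)+Q(sh,z)+Q\Big(\tbinom h2,\tfrac{(k-1)h(f+1)-z}{2}\Big)\Big\},
\]
the minimum being over the integers $z\equiv(k-1)sf\pmod 2$.

\begin{proposition}\label{prop:arrays}
\begin{enumerate}
\item[(i)] Optimal arrays exist and have $\Sigma=\Sigma^*$. Every feasible array has $\Sigma\ge\Sigma^*$.
\item[(ii)] Every entry of an optimal array is within $4$ of $\bar\lambda$.
\item[(iii)] A feasible array satisfying NB1 and NB2 exists if and only if $(n,p,k)$ is admissible. In that case these arrays are exactly the optimal ones.
\item[(iv)] If a TCARD realizes an optimal array for $(n,p,k)$, then the complements of its runs realize an optimal array for $(n,p,p-k)$.
\end{enumerate}
\end{proposition}

\subsection{Existence}

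\begin{theorem}\label{thm:exist}
There are functions $p_0$ and $p_1$ with the following property. Let $k_*=\min(k,p-k)\ge2$, and suppose that at least one of these conditions holds:
\begin{enumerate}
\item[(A)] $p\ge p_0(k_*)$;
\item[(B)] $n\ge p(\log p)^7$, and for some $\delta>0$ we have $k_*\ge\delta p$ and $p\ge p_1(\delta)$;
\item[(C)] $n\ge16p^4$.
\end{enumerate}
Then $\mathcal D(n,2^p,k)$ contains a nearly balanced design if and only if $(n,p,k)$ is admissible.
\end{theorem}

By (A) and (C), only finitely many admissible triples with a given $k_*$ lack a nearly balanced design. By (B) and (C), if $k_*\ge\delta p$ then $n\ge C_\delta\,p(\log p)^7$ suffices for every $p$.

\begin{example}[Sharpness of (B)]
For $u\ge2$ take $(n,p,k)=(4u^2-4u,\,4u^2,\,2u^2-u)$. Then $\bar r=(2u-1)(u-1)$ and $\bar\lambda=(u-1)^2$ are integers. The triple is admissible, and a nearly balanced design would be a BIBD with $n<p$, contrary to Fisher's inequality. Since $n/p\to1$ and $k/p\to1/2$, the threshold in (B) is optimal up to the factor $(\log p)^7$.
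\end{example}

\section{Optimality Criteria}\label{sec:opt}

Xie et al.\ score a design by
\[
\Phi_{\mathrm{BCD}}=\frac{w_1}{p}\mathcal V_1+\frac{w_2}{\binom p2}\mathcal V_2,\qquad
\mathcal V_1=\sum_x(r_x-\bar r)^2,\quad \mathcal V_2=\sum_{x<y}(\lambda_{xy}-\bar\lambda)^2,
\]
with weights $w_1,w_2>0$. They show that minimizers satisfy NB1 when $w_1/w_2$ is large. In our three regimes the two terms do not compete at all.

\begin{theorem}\label{thm:opt}
Under (A), (B) or (C), whether or not $(n,p,k)$ is admissible, one TCARD minimizes $\mathcal V_1$ and $\mathcal V_2$ simultaneously, and
\[
\min\mathcal V_1=\frac{sh}{p},\qquad \min\mathcal V_2=\Sigma^*-\binom p2\bar\lambda^2 .
\]
For all positive weights, the minimizers of $\Phi_{\mathrm{BCD}}$ are exactly the TCARDs that realize an optimal array. For admissible triples these are the nearly balanced TCARDs.
\end{theorem}

When $p\ge k^2$ the optimum has a closed form. For $k=3$ the values in part (ii) below were found by Liu and Zhou (2021, Lemmas 2.1 and 2.2).

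\begin{proposition}\label{prop:closed}
Let $k\ge3$ and $p\ge k^2$.
\begin{enumerate}
\item[(i)] If $[(k-1)f,(k-1)(f+1)]$ contains no multiple of $p-1$, then $(n,p,k)$ is admissible and the entries of an optimal array are level.
\item[(ii)] If this interval contains $\mu(p-1)$ with $\mu$ an integer, put $a=\mu(p-1)-(k-1)f$, $b=k-1-a$ and
\[
\Delta=\max\{s(a+1-s),\ h(b+1-h),\ (sa\bmod 2)\}.
\]
Then optimal arrays satisfy $\sum_{x<y}(M_{xy}-\mu)^2=(sa+hb)/2+\Delta$, and the triple is admissible if and only if $\Delta=0$. Some optimal array has the form $\mu+G^+-G^-$, where $G^\pm$ are graphs of maximum degree at most $k$.
\end{enumerate}
\end{proposition}

\begin{example}
Let $k=4$ and let $p\equiv7\pmod{12}$ be large. In case (ii) we have $\{a,b\}=\{0,3\}$. It follows that a nearly balanced TCARD exists for every $n$ except $n=(\mu p(p-1)\pm6)/12$ with $\mu$ odd. At those run sizes $\Delta=4$.
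\end{example}

\section{Constructions}\label{sec:con}

Each regime has its own construction. The first chooses an optimal array to which the decomposition theorem for quasirandom graphs can be applied.

\begin{proposition}\label{prop:A}
For each $k\ge2$, all sufficiently large $p$ and every $n$, some optimal array is realized.
\end{proposition}

The other two follow the absorbing principle familiar from the existence proofs for designs. We reserve pairs of runs whose concurrences can be altered without changing any replication. We then build an approximate solution around them and alter them to cancel the error. In Proposition~\ref{prop:B} there are far fewer runs than constraints, so each reserved pair has to correct many concurrences at once. We arrange this by randomized rounding against Hadamard matrices of decreasing order.

\begin{proposition}\label{prop:B}
Fix $\delta,c>0$. If $p$ is sufficiently large, $k_*\ge\delta p$ and $n\ge p(\log p)^7$, then every feasible array with all entries within $c$ of $\bar\lambda$ is realized.
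\end{proposition}

\begin{proposition}\label{prop:C}
If $n\ge16p^4$, then every optimal array is realized.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:exist} and~\ref{thm:opt}]
In each regime some TCARD realizes an optimal array. For (A) use Propositions~\ref{prop:A} and~\ref{prop:arrays}(iv), for (B) use Propositions~\ref{prop:B} and~\ref{prop:arrays}(ii), and for (C) use Proposition~\ref{prop:C}. Theorem~\ref{thm:exist} now follows from Proposition~\ref{prop:arrays}(iii). Every TCARD has $\mathcal V_1\ge sh/p$, with equality exactly under NB1, and has $\mathcal V_2=\Sigma-\binom p2\bar\lambda^2$. So Theorem~\ref{thm:opt} follows from Proposition~\ref{prop:arrays}(i) and (iii).
\end{proof}

\section{Discussion}\label{sec:disc}

In the regimes of Theorem~\ref{thm:exist}, an arithmetic test decides whether near balance is possible. The weights in $\Phi_{\mathrm{BCD}}$ may affect the path of a local search there, but they do not affect the set of global optima. For all parameters, $\Sigma^*$ is a lower bound that can certify the output of a search.

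We have not computed $p_0$ or $p_1$, and the constructions are not practical algorithms for small designs. In particular, (B) does not reach the budgets $n/p\in\{1.5,3\}$ used in the simulations of Xie et al. A complete list of exceptions would decide the existence of all projective planes and Hadamard matrices. A more accessible question is whether the logarithmic factor in (B) can be replaced by a constant.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proof of Proposition~\ref{prop:arrays}}

We identify graphs with their $0/1$ arrays and use the following standard fact.

\medskip\noindent
(G) \emph{Any $m\ge2$ level integers with even sum are the row sums of a symmetric array with level entries. If the integers lie in $[0,m-1]$, this array is a graph.}
\medskip

To see this, take an array with level entries and the correct total that minimizes the sum of the squared row sums. If row $x$ exceeded row $y$ by two or more, interchanging some entries $M_{xz}>M_{yz}$ would improve it. The same argument spreads any integer over a rectangular array so that the entries, the row sums and the column sums are each level.

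\medskip\noindent\textbf{Part (i).}
Under NB1, let $z$ be the sum of the entries between $V_0$ and $V_1$. It determines the sums inside the two classes, so convexity gives $\Sigma\ge\Sigma^*$. Conversely, spread a minimizing $z$ over $V_0\times V_1$ as above. The row sums still required inside each class are level and have even total, so (G) completes an array with $\Sigma=\Sigma^*$.

Now suppose that a feasible array has $r_x\ge r_y+2$. Repeat the following step $k-1$ times: choose $v$ with $M_{xv}>M_{yv}$ and move one unit from the first entry to the second. Such a $v$ exists because row $x$ still has the larger sum. No step increases $\Sigma$, and the result is feasible with smaller $\sum r_x^2$. Iterating, we reach NB1.

\medskip\noindent\textbf{Part (ii).}
Fix $x\ne y$ and put $d_v=M_{xv}-M_{yv}$. If $d_u-d_v\ge3$, subtract one from $M_{xu},M_{yv}$ and add one to $M_{yu},M_{xv}$. This keeps the row sums and decreases $\Sigma$. So the $p-2$ numbers $d_v$ differ by at most two. As $|\sum d_v|\le k-1<p-2$, all of them lie in $[-2,2]$. Hence any two entries of $M$ differ by at most four.

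\medskip\noindent\textbf{Part (iii).}
A row with a given sum has least sum of squares exactly when it is level. This proves the second assertion. For the first, the case $h=0$ is (G), so let $h>0$.

If $\omega\ge k-1$, every row has mean in $[\kappa,\kappa+1]$. Then NB2 says that $\kappa+1-M$ is a graph with degree $\omega$ on $V_0$ and $\omega-k+1$ on $V_1$. The degree sum $(\kappa+1)p(p-1)-nk(k-1)$ is even. The Erd\H os--Gallai inequalities need only be tested where the ordered degrees drop and at the last index (Tripathi and Vijay, 2003). The only nontrivial test is
\[
s(\omega-s+1)\le h\min(s,\omega-k+1).
\]
Since $\omega-s+1\le h$, this is the Type I condition.

If $\omega<k-1$, NB2 says that rows in $V_0$ use the values $\kappa,\kappa+1$ and rows in $V_1$ use $\kappa+1,\kappa+2$. All entries between the classes then equal $\kappa+1$. So we need exactly an $\omega$-regular graph on $V_0$ and a $(k-1-\omega)$-regular graph on $V_1$. The number $h(k-1-\omega)-s\omega=nk(k-1)-(\kappa+1)p(p-1)$ is even. Thus both graphs exist exactly under the Type II condition.

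\medskip\noindent\textbf{Part (iv).}
Complementation acts by $M_{xy}\mapsto M_{xy}+n-r_x-r_y$ and $r_x\mapsto n-r_x$. This is a bijection between the feasible arrays for the two triples, and it preserves NB1. Since $\sum_{x<y}M_{xy}(r_x+r_y)=(k-1)\sum r_x^2$, it changes $\Sigma$ by a constant on the arrays satisfying NB1. \qed

\section{Proof of Proposition~\ref{prop:closed}}

\textbf{Part (i).}
Here $k\le\omega\le p-2$. The Type I inequality is equivalent to each of
\[
s(k-s)\le(p-2s)(\omega-k+1),\qquad h(k-h)\le(p-2h)(p-1-\omega).
\]
As $p\ge(k+2)^2/4$, we have $t(k-t)\le p-2t$ for all $t$. So the version involving the smaller of $s$ and $h$ holds. Optimal arrays therefore satisfy NB2 and have entries in $\{\kappa,\kappa+1\}$.

\medskip\noindent\textbf{Part (ii).}
Under NB1 the array $E=M-\mu$ has row sums $-a$ on $V_0$ and $b$ on $V_1$, and $hb-sa$ is even. Minimizing $\Sigma(M)$ is equivalent to minimizing $\Sigma(E)$. Changing the sign of $E$ interchanges $(s,a)$ and $(h,b)$, so assume $h\le s$. Then $s\ge k^2/2$ and $\Delta=\max\{h(b+1-h),(hb\bmod2)\}$.

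Let $u$, $v$ and $z$ be the sums of $E$ inside $V_1$, inside $V_0$ and between the classes. Then $2u+z=hb$ and $2v+z=-sa$, so $u-v=(sa+hb)/2$. From $e^2\ge|e|$ we get $\Sigma(E)\ge u-v+|z|$, where $z\equiv hb\pmod2$. Using $e^2\ge3e-2$ inside $V_1$ instead, we get
\[
\Sigma(E)\ge3u-h(h-1)+z-v=u-v+h(b+1-h).
\]
This proves the lower bound.

To attain it, define $G^+$ as follows. If $h\le b$, take the complete graph on $V_1$. If $h>b$, use (G) to take a graph on $V_1$ with all degrees $b$, except for one degree $b-1$ when $hb$ is odd. In both cases, raise all degrees in $V_1$ to $b$ by adding $\Delta\le k^2/4$ edges to distinct vertices of $V_0$. Let $G^-$ be a graph on $V_0$ with degree $a+1$ at those vertices and degree $a$ elsewhere. It exists by (G), because $\Delta\equiv sa\pmod 2$ and $a+1\le k<s$. Then $E=G^+-G^-$ attains the bound.

Finally, NB2 holds exactly when each row of $E$ has sum of squares equal to the absolute value of its sum, that is, when $\Sigma(E)=(sa+hb)/2$. \qed

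\section{Proof of Proposition~\ref{prop:A}}

For $k=2$, (G) gives a nonnegative array with level entries, which is itself a design. So fix $k\ge3$ and let $p$ be large.

A multigraph is \emph{divisible} if $k-1$ divides every degree and $\binom k2$ divides the number of edges. Nonnegative feasible arrays are divisible, and realizing one means decomposing it into copies of $K_k$. A graph is \emph{$\gamma$-typical with density $\theta$} if every set of $i\le2(k+1)(k+2)$ vertices has $(\theta^i\pm\gamma)p$ common neighbours. We use the following theorem (Keevash, 2014; Glock et al., 2017, Theorem 1.4).

\medskip\noindent
(D) \emph{For each $\theta_0>0$ there is $\gamma>0$ such that, for large $p$, every divisible graph that is $\gamma$-typical with density at least $\theta_0$ has a $K_k$-decomposition.}

\begin{lemma}\label{lem:multi}
For each $\theta_0\in(0,1]$ there is $\eta=\eta(\theta_0)>0$ such that the following holds for large $p$. Let $G$ be $\eta$-typical with density at least $\theta_0$, let $N$ be a multigraph of maximum degree at most $\eta p$, and let $t\ge0$ be an integer. If $G+N+tK_p$ is divisible, then it has a $K_k$-decomposition.
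\end{lemma}

\begin{proof}
A BIBD with index $k(k-1)$ exists for all large $p$ (Wilson, 1975), so we may assume $t<k(k-1)$. Each copy of $K_p$ contains a regular spanning subgraph whose degree is a multiple of $2k(k-1)$ and at least $p-2k^2$. This subgraph decomposes by (D). Moving the other edges into $N$, we may assume that $t=0$ and that $N$ has degrees at most $2\eta p$.

Extend the edges of $N$, one at a time, to copies of $K_k$ whose other edges are unused edges of $G$. Never add a vertex that has already been added $\sqrt\eta\,p$ times. At most $k\sqrt\eta\,p$ vertices are ever barred, and each vertex loses at most $4k\sqrt\eta\,p$ edges of $G$. For small $\eta$, typicality therefore always supplies the next vertex. The rest of $G$ is divisible and $\gamma$-typical, so (D) applies.
\end{proof}

Choose $\varepsilon>0$ sufficiently small in terms of $k$ and $\eta(1)$. Note that a feasible array with NB1 and level entries is optimal.

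\medskip\noindent\textbf{Case 1: $\bar\lambda<\varepsilon$.}
Designs with NB1 exist, since the runs can be filled with the factors in cyclic order. Take one that minimizes $\sum\binom{\lambda_{xy}}2$. Suppose $\lambda_{xy}\ge2$, so that $f\ge1$, and let $S$ be a run containing $x$ and $y$. The runs meeting $S$ cover a set $U$ of at most $k^2(f+1)$ factors. At most $k^2(f+1)^2<fp/k\le n$ runs meet $U$, so some run $S'$ avoids $U$. Exchange $x\in S$ with any factor of $S'$. Every pair created had concurrence zero, and $\lambda_{xy}$ falls. This contradicts minimality, so all concurrences are $0$ or $1$.

\medskip\noindent\textbf{Case 2: $|\bar\lambda-\mu|<\varepsilon$ for an integer $\mu\ge1$.}
In both parts of Proposition~\ref{prop:closed} we obtain an optimal array $\mu+G^+-G^-$ in which the graphs $G^\pm$ have degrees at most $2\varepsilon p$. Apply Lemma~\ref{lem:multi} with $\theta_0=1$, $G=K_p-G^-$, $N=G^+$ and $t=\mu-1$.

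\medskip\noindent\textbf{Case 3: $\bar\lambda=t+\theta$ with $t$ an integer and $\varepsilon\le\theta\le1-\varepsilon$.}
By Lemma~\ref{lem:multi} it suffices to find an $o(1)$-typical graph with density $\theta$ and degrees $(k-1)r_x-t(p-1)=\theta p+O(1)$, where $r$ satisfies NB1. A uniformly random graph with the correct number of edges is $p^{-0.4}$-typical with probability $1-o(1)$. Start from such a graph.

While some $x$ has too large a degree and some $y$ too small a degree, replace an edge $xv$ by a non-edge $yv$, choosing the eligible $v$ that has been used least often. There are $O(p^{1.6})$ moves, and each vertex serves as $x$ or $y$ in $O(p^{0.6})$ of them. As long as $o(p)$ pairs have changed at each vertex, at least $\varepsilon p/3$ vertices are eligible. By induction each vertex serves as $v$ only $O(p^{0.6})$ times. The final graph is therefore $o(1)$-typical. \qed

\section{Proof of Proposition~\ref{prop:B}}

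In this section $p$ is large, $\ell=\log p$, and implied constants depend only on $\delta$ and $c$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|_\infty$ for the largest absolute entry. The operator $\off$ sets the diagonal to zero. For matrices with at most $p^2$ rows and columns, each of the following bounds holds with probability at least $1-p^{-10}$.

\begin{enumerate}
\item[(T1)] If $Q_i$ are independent and positive semidefinite, $\|Q_i\|\le b$, $\|\sum\E Q_i\|\le v$ and $v\ge b\ell$, then $\|\sum(Q_i-\E Q_i)\|=O(\sqrt{bv\ell})$.
\item[(T2)] If $T_i$ are fixed, $\|\sum T_iT_i^\top\|\le v$, $\|\sum T_i^\top T_i\|\le v$, and $d_i$ are independent uniform signs, then $\|\sum d_iT_i\|=O(\sqrt{v\ell})$.
\item[(T3)] Let $N(\xi)$ be a matrix with $O(m)$ rows and columns that depends linearly on $\xi$, with $\|N(\xi)\|_F\le\sigma\|\xi\|_2$ for all $\xi$. If $\xi$ has independent mean-zero entries in $[-2,2]$, then $|N|_\infty=O(\sigma\sqrt\ell)$ and $\|N\|=O(\sigma\sqrt{m+\ell})$.
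\end{enumerate}
The first two follow from the matrix Bernstein and Rademacher series inequalities (Tropp, 2012). The third is Hoeffding's inequality for $x^\top Ny$, with a union bound over coordinate vectors or over $1/4$-nets of the unit spheres.

\subsection{Reduction to matchings}

We write $x$ also for the unit vector of factor $x$. The signed incidence matrix of a graph has one row $(x-y)^\top$ for each edge $xy$, oriented arbitrarily.

\begin{lemma}\label{lem:match}
There are $O(\ell)$ matchings on $V$, each with $\lfloor p/2\rfloor$ edges, whose signed incidence matrices $Z_i$ have the following property. Every symmetric integer matrix $E$ with zero diagonal and zero row sums can be written as $\sum_iZ_i^\top F_iZ_i$, where the $F_i$ are symmetric integer matrices with zero diagonal and $\|F_i\|=O(\|E\|+p)$.
\end{lemma}

\begin{proof}
The odd entries of $E$ form a graph with even degrees. Rounding $E/2$ along an Eulerian orientation gives $E=U+U^\top$, where $U$ is an integer matrix with zero diagonal, zero row and column sums, and $|U-E/2|_\infty\le1/2$.

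Fix a graph $\Gamma$ on $V$ with bounded degree and Laplacian spectral gap bounded below (see Hoory, Linial and Wigderson, 2006). Let $Z$ be its signed incidence matrix. Then $\Pi=Z(Z^\top Z)^+$ has norm $O(1)$, and $Z^\top\Pi v=v$ whenever $v$ has sum zero. If $v$ is also integral, the integrality of flows lets us round each entry of $\Pi v$ up or down to get an integer solution of $Z^\top\phi=v$.

Apply this to the partial sums of the columns of $U$ and take differences. We get an integer matrix $\Psi$ with $U=Z^\top\Psi$ and $|\Psi-\Pi U|_\infty\le2$. Its rows sum to zero, because the last partial sum is zero. Treating $\Psi^\top$ in the same way gives $U=Z^\top FZ$, with $F$ integral and $\|F\|=O(\|E\|+p)$.

Thus $U$ is an integer combination of products $(x-y)(x'-y')^\top$. Call a product \emph{proper} if its four points are distinct. We now remove the others. For each $x$ fix distinct points $x_1,x_2$, neither equal nor adjacent to $x$ in $\Gamma$, so that each point is chosen $O(1)$ times. Put $P_x=(x-x_1)(x-x_2)^\top$. For distinct neighbours $y,y'$ of $x$,
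\begin{align*}
(x-y)(x-y')^\top&=P_x+(x_1-y)(x-y')^\top+(x-x_1)(x_2-y')^\top,\\
(x-y)(x-y)^\top&=P_x+P_y+(x_1-y_1)(x-y)^\top\\
&\qquad+(x-x_1)(x_2-y)^\top+(y-y_1)(y_2-x)^\top.
\end{align*}
Every product on the right other than $P_x,P_y$ is proper or zero. Proper products have zero diagonal, while the diagonal of $P_x$ is the unit vector $x$. Since $U$ has zero diagonal, each $P_x$ has total coefficient zero after substitution.

So $U$ is an integer combination of proper products of edges of a fixed graph $\Gamma'$ of bounded degree. Its coefficient matrix $F'$ differs from $F$, padded with zeros, in $O(1)$ entries per row and column, each by $O(|F|_\infty)$. Hence $\|F'\|=O(\|E\|+p)$.

Partition $\Gamma'$ greedily into $O(1)$ induced matchings, and consider an ordered pair $(J,J')$ of them, possibly equal. Each edge of either one meets at most one edge of the other. Label their edges by binary strings of length $O(\ell)$ so that $e\in J$ and $e'\in J'$ have equal labels exactly when they meet.

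For a position $i$ and a bit $\beta$, keep the entries $F'_{ee'}$ for which the labels first differ at position $i$ and $e$ has bit $\beta$ there. These entries form a block diagonal matrix whose blocks are submatrices of $F'$, so its norm is at most $\|F'\|$. The edges of $J$ with bit $\beta$ at position $i$ and the edges of $J'$ with the opposite bit together form a matching. Extend it to $\lfloor p/2\rfloor$ edges. Every nonzero entry of $F'$ is kept exactly once, and adding transposes finishes the proof.
\end{proof}

\subsection{Switches}

Fix one of these matchings, with edge set $I$ and signed incidence matrix $Z$. A run \emph{splits} an edge if it contains exactly one of its ends. A \emph{switch} is a run $S$ together with a \emph{mask}, which is a set of edges of $I$ split by $S$. Let $v$ equal $1/2$ at the ends of the masked edges and agree with the indicator of $S$ elsewhere. A \emph{setting} is a vector $z\in\{0,\pm1\}^I$ whose support is the mask. It produces the two runs $v\pm\frac12Z^\top z$, which contribute
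\begin{equation}\label{eq:switch}
2vv^\top+\tfrac12Z^\top zz^\top Z
\end{equation}
to $\mathbf X^\top\mathbf X$. The replications do not depend on the setting.

Put
\[
K=\lceil\ell^{3.3}\rceil,\qquad L=\lceil\ell^{4.5}\rceil,\qquad g=\lceil2/\delta\rceil .
\]
Halve $I$ repeatedly, as evenly as possible, down to singletons. Each node $W$ of this binary tree with $m=|W|\ge2$ and halves $A,B$ receives two kinds of random switches.

\emph{Coarse switches.} Draw $mL$ independent uniform runs. The mask of each is the set of edges of $W$ that it splits.

\emph{Fine switches.} Let $w_0$ be the least power of two with $w_0\ge m$. For $w=w_0,w_0/2,\dots,1$, cut $A$ into $\lceil|A|/w\rceil$ groups of size at most $w$. Let $H_w$ be block diagonal, with columns indexed by $A$, where the block of each group consists of distinct columns of a Hadamard matrix of order $w$. Then $H_w$ has at most $3m$ rows and $H_w^\top H_w=w\mathbf I$. We take $H_1=\mathbf I$, and $H_{w_0}$ has no zero entry.

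For each $w$, each row $u$ of $H_w$ and each $t\le K$, we independently make a \emph{grid} of $g^2$ switches with masks $A_\alpha\cup B_\beta$. Here $A_1,\dots,A_g$ partition the support of row $u$ and $B_1,\dots,B_g$ partition $B$. Parts may be empty, and they vary from grid to grid.

To make a grid, fix a partition of $I$ into nearly equal halves $I_1\supseteq A$ and $I_2\supseteq B$, and cut each half into $g$ nearly equal parts. Draw a uniform run $S$. It splits each edge with probability at least $\delta$. By Azuma's inequality, it splits at least a $1/g$ fraction of each half, except with probability $e^{-\Omega(p)}$. In the exceptional case use $g^2$ copies of $S$ with empty masks. Otherwise proceed as follows.
\begin{enumerate}
\item For each pair of parts, one from each half, permute the oriented edges within the halves so that the image of $S$ splits both parts. Let the permutation depend only on which edges $S$ splits.
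\item Apply one uniformly random permutation of each half to all $g^2$ images and to the parts.
\item Intersect the parts of $I_1$ with the support of row $u$, and the parts of $I_2$ with $B$, to obtain the $A_\alpha$ and $B_\beta$.
\end{enumerate}

Finally give every switch an independent uniformly random initial setting $z^0$. Each resulting run is a uniform $k$-set. Indeed, step 2 makes each image uniform on the orbit of $S$. Also, the masks do not depend on which ends of the split edges are present, so redrawing those ends preserves the distribution.

A node has $mL+O(mK\ell)=O(mL)$ switches, so a matching has $O(pL\ell)$. With probability $1-o(1)$, simultaneously for all matchings and nodes, no grid is exceptional and the following hold.
\begin{enumerate}
\item[(P1)] Each pair of edges $i\ne j$ of $W$ lies in $\nu_{ij}=\nu(1+O(\sqrt{\ell/(mL)}))$ coarse masks of $W$, where $\nu=\Theta(mL)$.
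\item[(P2)] For each $w$, if the switches of every grid $(u,t)$ agree with row $u$ of $H_w$ on the part of their masks in $A$, then the $A\times A$ block of their sum $\sum zz^\top$ has norm $O(mK)$.
\item[(P3)] Summing over all switches of the matching, $\|\off\sum z^0z^{0\top}\|=O(p\ell\sqrt L)$.
\end{enumerate}
Property (P1) is Chernoff's bound. For (P2), all pairs in $I_1$ are equally likely to share a part. Since $H_w^\top H_w=w\mathbf I$, the expected block is diagonal with entries at most $gKw$. Each grid contributes norm at most $gw$, so (T1) applies. Property (P3) is (T1) conditional on the masks, with $b=p$ and $v=O(pL\ell)$.

\subsection{Setting the switches}

\begin{lemma}\label{lem:set}
Suppose that no grid is exceptional and that (P1) and (P2) hold. Let $G$ be a symmetric integer matrix on $I$ with zero diagonal and $\|G\|\le|I|\ell^{4.4}$. Suppose that for $i\ne j$ the entry $G_{ij}$ has the parity of the number of masks containing $i$ and $j$. Then the switches can be set so that $\off\sum zz^\top=G$.
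\end{lemma}

\begin{proof}
We treat the nodes from the root downwards. The \emph{residual} is $G$ minus $\off\sum zz^\top$, summed over the switches already set. Suppose that on reaching $W$ the residual on $W\times W$, denoted by $G_W$, has norm at most $m\ell^{4.4}$. We set the switches of $W$ so that the $A\times B$ block of the residual vanishes and the two diagonal blocks have norm $O(mK\ell)$, with a constant independent of the node. Since $K\ell=O(\ell^{4.3})$ and $|A|,|B|\ge m/3$, the hypothesis passes to $A$ and $B$. No later mask meets both $A$ and $B$, so this proves the lemma. At each random step below we fix an outcome satisfying all the stated bounds.

\emph{Step 1: coarse switches.}
Let $R_{ij}=(G_W)_{ij}/\nu_{ij}$ and $R_{ii}=0$. By (P1) and $\|G_W\|_F\le\sqrt m\,\|G_W\|$,
\[
\|R\|\le\frac{\|G_W\|}{\nu}+O\Big(\sqrt{\frac{\ell}{mL}}\Big)\frac{\|G_W\|_F}{\nu}=o(1).
\]
We use the sine transform, as in Krivine (1979). The spectral norm is submultiplicative for entrywise products, so the entrywise sine of $\pi R/2$ has norm at most $\sinh(\pi\|R\|/2)<1$. Let $y$ be the sign vector of a centered Gaussian vector with covariance $\mathbf I+\sin(\pi R/2)$. The arcsine identity gives $\E yy^\top=\mathbf I+R$.

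Set each coarse switch by restricting an independent copy of $y$ to its mask. Then $\off\sum\E zz^\top=G_W$ and $\|\sum\E zz^\top\|\le2mL$. By (T1) and Hoeffding's inequality, the new residual $G'$ on $W\times W$ satisfies
\begin{equation}\label{eq:coarse}
\|G'\|=O(m\sqrt{L\ell}),\qquad |G'|_\infty=O(\sqrt{mL\ell}).
\end{equation}

\emph{Step 2: the rule for fine switches.}
Multiply the columns of $H_{w_0}$ by independent uniform signs $d_a$, $a\in A$, and keep the name $H_{w_0}$. This does not affect (P2). We go through stages $w=w_0,w_0/2,\dots,1$. At stage $w$, let $F$ be the current $A\times B$ block of the residual and put
\[
\bar Y=\frac{H_wF}{Kw},\qquad\text{so that}\qquad KH_w^\top\bar Y=F .
\]
For a matrix $Y$ of the same shape, let $\mathcal T_tY$ be obtained by replacing each row $u$ by its $g$ restrictions to the parts $B_\beta$ of grid $(u,t)$, padded with zeros. The map $\mathcal T_t$ preserves the Frobenius norm. Step 3 will show that at every stage
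\begin{equation}\label{eq:inv}
|\bar Y|_\infty\le1,\qquad \|\mathcal T_t\bar Y\|=O(\sqrt m)\quad(t\le K).
\end{equation}

Given \eqref{eq:inv}, we choose sign matrices $Y^1,\dots,Y^K$. We set each switch of grid $(u,t)$ by restricting to its mask the vector equal to row $u$ of $H_w$ on $A$ and to row $u$ of $Y^t$ on $B$. The rectangles $A_\alpha\times B_\beta$ of a grid cover each relevant pair exactly once. So the stage contributes exactly $\sum_tH_w^\top Y^t$ to the $A\times B$ block.

For $w\ge2$, choose all entries of all the $Y^t$ independently, with $\E Y^t=\bar Y$. The new block is
\begin{equation}\label{eq:new}
-\sum_tH_w^\top(Y^t-\bar Y).
\end{equation}
For $w=1$, exactly $K$ unset masks contain a given pair $(a,b)\in A\times B$. The parity hypothesis gives $F_{ab}\equiv K\pmod2$, and \eqref{eq:inv} gives $|F_{ab}|\le K$. Independently for each $(a,b)$, choose $(Y^1_{ab},\dots,Y^K_{ab})$ uniformly among the sign sequences with sum $F_{ab}$. The new block is zero.

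\emph{Step 3: proof of \eqref{eq:inv}.}
At the first stage $w=w_0<2m$ and $F$ obeys the bounds \eqref{eq:coarse}. Hoeffding's inequality in the signs $d_a$ gives $|\bar Y|_\infty=O(\ell\sqrt L/K)=o(1)$. Write $H$ for $H_{w_0}$ before the signs were applied. Then $Kw\,\mathcal T_t\bar Y=\sum_ad_aT_a$, where
\[
T_a[(u,\beta),b]=H_{ua}F_{ab}\,\mathbf 1\{\beta=\beta(u,b)\}
\]
and $\beta(u,b)$ indexes the part containing $b$ in grid $(u,t)$. As $H_{ua}^2=1$, the matrix $\sum_aT_a^\top T_a$ is a sum of $w$ block diagonal restrictions of $F^\top F$. Its norm is therefore at most $w\|F\|^2$. For a unit vector $\xi$,
\[
\sum_a\|T_a^\top\xi\|_2^2=\sum_{a,b}F_{ab}^2\Big(\sum_uH_{ua}\,\xi_{u,\beta(u,b)}\Big)^2\le|F|_\infty^2\,wm .
\]
Both bounds are $O(m^3L\ell)$. So (T2) gives $\|\mathcal T_t\bar Y\|=O(\sqrt m\,\ell\sqrt L/K)=o(\sqrt m)$.

At a later stage $w$, formula \eqref{eq:new} expresses $\bar Y$ as a linear function of the independent rounding errors of stage $2w$. In the Frobenius norm this linear map has norm at most
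\[
\frac{\|H_w\|\,\|H_{2w}\|\sqrt K}{Kw}=\sqrt{2/K}.
\]
Since $\ell=o(K)$, applying (T3) to $\bar Y$ and to each $\mathcal T_t\bar Y$ gives \eqref{eq:inv}.

\emph{Step 4: the diagonal blocks.}
A stage contributes $g\sum_t(\mathcal T_tY^t)^\top(\mathcal T_tY^t)$ to the $B\times B$ block. For fixed $t$, the entries of $Y^t-\bar Y$ are independent with mean zero, also when $w=1$. By (T3) and \eqref{eq:inv}, the contribution has norm $O(K(m+\ell))$. By (P2), the contribution to the $A\times A$ block has norm $O(mK)$. There are $O(\log m)$ stages, and $(m+\ell)\log m\le2m\ell$. Applying $\off$ at most doubles a norm. Together with \eqref{eq:coarse}, this bounds both diagonal blocks of the residual by $O(mK\ell)$.
\end{proof}

\subsection{Completion of the proof}

Let $M$ be the target array and $n_0=\lceil p\ell^7\rceil$. Write $n$ as a sum of integers in $[n_0,2n_0)$. Choose an optimal array for each proper partial sum, the zero array for $0$, and $M$ for $n$. By Proposition~\ref{prop:arrays}(ii), consecutive differences are feasible arrays with entries within $c+8$ of their means. It suffices to realize these, so we may assume $n_0\le n<2n_0$. Let $r$ be the replication vector of $M$, and put it on the diagonal of $M$. Note that $r_x=\bar r+O(1)$.

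For each matching of Lemma~\ref{lem:match} take the random switches above in their initial settings. They use $O(pL\ell^2)=o(n)$ runs. Add independent uniform \emph{free} runs to obtain $\mathbf X\in\mathcal D(n,2^p,k)$. Let $\mathbf X_c=\mathbf X-(k/p)\mathbf J$, where $\mathbf J$ denotes an all-ones matrix. The rows are uniform and fall into independent families of bounded size. By (T1), with probability $1-o(1)$,
\begin{equation}\label{eq:gram}
\big\|\mathbf X_c^\top\mathbf X_c-(\bar r-\bar\lambda)(\mathbf I-\mathbf J/p)\big\|=O(\sqrt{np\ell})=O(p\ell^4).
\end{equation}
By Hoeffding's inequality we may also assume that all replications are $\bar r+O(\sqrt{n\ell})$, and that for all $x\ne y$ there are $\Omega(n)$ free runs containing $x$ but not $y$. Fix such an outcome in which no grid is exceptional and (P1)--(P3) hold.

We next correct the replications to $r$. While $x$ occurs too often and $y$ too rarely, replace $x$ by $y$ in a free run, choosing the eligible run that has been altered least often. Each column is altered $O(\sqrt{n\ell})$ times, so $\Omega(n)$ runs are always eligible. Each run is therefore altered $O(p\sqrt{\ell/n})$ times. The squared norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. So the change in $\mathbf X$ has norm $O(\sqrt{p\ell})$. As $\|\mathbf X_c\|=O(\sqrt n)$, the bound \eqref{eq:gram} persists.

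Now $E=M-\mathbf X^\top\mathbf X$ has zero diagonal and zero row sums. It differs from the negative of the matrix in \eqref{eq:gram} by a matrix with bounded entries, so $\|E\|=O(p\ell^4)$. Write $E=\sum_iZ_i^\top F_iZ_i$ as in Lemma~\ref{lem:match}. For the $i$th matching put
\[
G=\off\sum z^0z^{0\top}+2F_i .
\]
This matrix has the required parities, and its norm is $O(p\ell^4)$ by (P3). Reset the switches according to Lemma~\ref{lem:set}. The diagonal of $\sum zz^\top$ is unchanged, so by \eqref{eq:switch} this adds $Z_i^\top F_iZ_i$ to $\mathbf X^\top\mathbf X$. After all matchings have been treated, $\mathbf X^\top\mathbf X=M$. \qed

\section{Proof of Proposition~\ref{prop:C}}

We use two rounding results. The Shapley--Folkman lemma says that if each of finitely many points lies in the convex hull of its own finite subset of $\mathbb R^d$, then the points can be moved within these hulls, keeping their sum, until all but at most $d$ lie in the finite sets themselves. The theorem of Beck and Fiala (1981) says that the coefficients in a linear combination of vectors of $\ell_1$-norm at most $t$ can be rounded up or down so that each coordinate changes by at most $t$.

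A \emph{pairing} is a set $\pi=\{xy,uv\}$ of two disjoint pairs, viewed as a $0/1$ array. Each $4$-set carries three pairings.

\begin{lemma}\label{lem:pair}
Let $E$ be a symmetric integer array with zero row sums and entries at most $6p^2$ in absolute value. Then $E=\sum_\pi c_\pi\pi$ for integers $c_\pi$ that sum to zero on each $4$-set and satisfy
\[
|c_\pi|\le m:=\Big\lfloor\frac{48p^2}{(p-1)(p-2)}\Big\rfloor+14 .
\]
\end{lemma}

\begin{proof}
Start with the real coefficients
\[
c_{\{xy,uv\}}=\frac{2E_{xy}+2E_{uv}-E_{xu}-E_{xv}-E_{yu}-E_{yv}}{(p-1)(p-2)} .
\]
They sum to zero on each $4$-set, and their numerators are at most $48p^2$ in absolute value. For fixed $xy$, the zero row sums show that the numerators add up to $\big((p-2)(p-3)+2+2(p-3)\big)E_{xy}=(p-1)(p-2)E_{xy}$. So these coefficients represent $E$.

The contribution of a $4$-set is $c_{\pi_1}(\pi_1-\pi_3)+c_{\pi_2}(\pi_2-\pi_3)$, and both vectors have $\ell_1$-norm $4$. Beck--Fiala rounding changes each $c_\pi$ by at most $2$ and leaves an integer remainder with zero row sums and entries in $[-4,4]$.

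Fix two points $u,v$. For each pair $x<y$ of other points, remove the entry at $xy$ with a multiple of $\{xy,uv\}-\{xu,yv\}$. The new remainder has some entry $t_x$ at $xu$, with $|t_x|\le4(p-2)$. Its zero row sums force the entry $-t_x$ at $xv$, the entry $0$ at $uv$, and $\sum t_x=0$. The antisymmetric flow $(t_x-t_y)/(p-2)$ has net outflow $t_x$ at $x$ and is bounded by $8$. Hence there is an integer flow $\phi$ with the same properties. The remainder equals $\sum_{x<y}\phi_{xy}(\{xu,yv\}-\{xv,yu\})$. In total each $c_\pi$ has changed by at most $2+4+8$.
\end{proof}

For each pairing $\{xy,uv\}$ reserve $m$ couples of runs $S\cup\{x,y\}$ and $S\cup\{u,v\}$. Here $S$ is a $(k-2)$-set avoiding the four points, to be chosen separately for each couple. This uses $6m\binom p4\le12p^3(p-3)+\frac72p^4$ runs, so at least $36p^3$ runs remain free.

If the sets $S$ and the free runs were chosen uniformly, symmetry would make the expected replications and concurrences equal to $\bar r$ and $\bar\lambda$. Apply the Shapley--Folkman lemma to these $d=\binom{p+1}2$ counts, once for the couples and once for the free runs, and make the undecided choices arbitrarily. In each count the couples deviate from their expectation by at most $2d$, and the free runs by at most $d$. In particular, for $x\ne y$ at least $36p^2-2d$ free runs contain $x$ but not $y$.

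Let $M$ be an optimal array. Correct the replications to those of $M$ by replacing, in free runs, factors that occur too often by factors that occur too rarely. Each factor takes part in at most $3d+1$ replacements. An eligible run always exists, because $36p^2>8d+2$.

By Proposition~\ref{prop:arrays}(ii), the difference $E$ between $M$ and the resulting concurrences has entries at most $3d+2(3d+1)+4\le6p^2$ in absolute value. Its row sums are zero, so Lemma~\ref{lem:pair} applies. On each $4$-set, reassign the $3m$ couples so that $m+c_\pi$ of them use the pairing $\pi$, keeping their sets $S$. Changing a couple from $\pi$ to $\pi'$ changes the concurrences by exactly $\pi'-\pi$. The new design therefore realizes $M$. \qed

\end{document}
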